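\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,float,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{Simplex Cuts and Learning Halfspaces with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
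Diakonikolas, Kane and Tzamos proved that halfspaces with Massart noise of rate $\eta$ can be learned to error $\eta+\eps$ in polynomial time from $\poly(d,1/\eps)$ samples, whatever the bit complexity of the examples. Their proof computes Forster decompositions and repeatedly calls an earlier weak learner. We give a short proof that needs neither. Our algorithm draws one sample and shrinks a simplex of candidate weight vectors by an explicit update. The key observation is that every example has a large margin, relative to the simplex, at the centroid of one of its facets. Apart from standard VC bounds, the analysis uses only linear algebra. The algorithm is deterministic and outputs a single halfspace.
\end{abstract}

\section{Introduction} \label{sec:intro}

\subsection{Background and Motivation} \label{ssec:background}

This paper is about the number of samples that a polynomial-time algorithm needs in order to learn a noisy halfspace under an arbitrary distribution. The first efficient learner for Massart noise~\cite{DGT19} used $\poly(d,b,1/\eps)$ samples, where $d$ is the dimension, $\eps$ is the excess error, and $b$ is the bit complexity of the examples. The main theorem of Diakonikolas, Kane and Tzamos~\cite{DKT21} removes $b$ from this bound. We give an elementary proof of their theorem.

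\paragraph{Halfspaces and Massart Noise}
A \emph{halfspace} on $\R^d$ is a function $f(x)=\sgn(w\cdot x-\theta)$, with the convention $\sgn(0)=1$. It is \emph{homogeneous} if $\theta=0$.

\begin{definition}[Massart Noise~\cite{MN06}] \label{def:massart}
A distribution $\D$ on $\R^d\times\{\pm1\}$ is \emph{$\eta$-Massart with target $f$} if the flip probability $\eta(x):=\Pr_{\D}[y\neq f(x)\mid x]$ is at most $\eta$ for every $x$. The marginal distribution of $x$ is unrestricted. The error of a hypothesis $h$ is $\err_{\D}(h):=\Pr_{\D}[h(x)\neq y]$.
\end{definition}

The goal is error $\eta+\eps$, and there is strong evidence that efficient algorithms cannot do substantially better~\cite{NT22,DKMR22}. The learners of~\cite{DGT19,DKT21} reach this error with a list of partial classifiers. The learner of~\cite{CKMY20} is \emph{proper}, meaning that it outputs a halfspace, but its sample size depends on $b$.

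Every proof we know of a sample bound independent of $b$ goes through the Forster transform. Later work found new algorithms for that transform~\cite{DTK23,DR24,JLT25}, which also give an improper learner with strongly polynomial running time~\cite{DTK23}. On the other hand, very simple learners are now known when the target has a large margin~\cite{CKST24,DZ24}. This leads us to ask:
\begin{center}
{\em Can general Massart halfspaces be learned efficiently from $\poly(d,1/\eps)$ samples\\ without first bringing the examples into a good position?}
\end{center}
We show that they can, and that the resulting proof is much shorter.

\subsection{Our Results and Techniques} \label{ssec:results}

We prove the following form of the main learning result of~\cite[Theorems~1.2 and~3.4]{DKT21}. Theorem~\ref{thm:main} gives explicit bounds.

\begin{theorem}[Main Learning Result] \label{thm:informal}
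Let $\D$ be $\eta$-Massart, $\eta<1/2$, with an unknown halfspace on $\R^d$ as its target. A deterministic algorithm takes $n=\poly(d,1/\eps)$ independent samples from $\D$ and, with high probability, returns a halfspace $h$ with $\err_{\D}(h)\le\eta+\eps$. If the samples have bit complexity at most $b$, its running time is $\poly(n,b,1/\eps)$.
\end{theorem}

The statement in~\cite{DKT21} does not require $h$ to be a halfspace. We are not aware of an earlier efficient proper learner whose sample size is independent of $b$.

\paragraph{Brief Overview of the Proof in~\cite{DKT21}}
That proof finds a subspace containing many examples and maps them into radial isotropic position. This step uses an existence theorem for Forster transforms~\cite{HKLM20}, a bound on the size of the scaling factors~\cite{AKS20}, and the ellipsoid method, applied both to a semidefinite program and to an exponentially large linear program. A VC argument transfers the isotropy from the sample to the distribution. The weak learner of~\cite{DGT19} then labels part of the space, and everything is repeated on the remainder. Of these ingredients we keep only a VC argument. In particular, we neither use nor reprove the Forster decomposition theorem of~\cite{DKT21}, which is of independent interest.

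\paragraph{Cuts from Inverse-Margin Weights}
Suppose that $\sgn(v\cdot x)$ has error larger than $\eta$, and consider
\begin{equation} \label{eq:known}
g=\E_{\D}\Big[\big(\one\{\sgn(v\cdot x)\neq y\}-\eta\big)\frac{x}{v\cdot x}\Big].
\end{equation}
Then $g\cdot v>0$, whereas $g\cdot w^*\le0$ for the weight vector $w^*$ of a homogeneous target. So $g$ is a cutting plane. This is~\cite[Lemma~1]{CKST24}, and closely related weights appear in~\cite{CKMY20,DKTZ24,DZ24}. The obstacle is that $v\cdot x$ can be exponentially small, and then the sample average need not be close to~\eqref{eq:known}. The learners of~\cite{CKST24,DZ24} keep the denominator away from zero by modifying it, and they rely on the margin of the target to justify the change.

\paragraph{Our Approach}
We maintain a simplex that contains the target, and we predict with its centroid. We do not cut at the centroid, however. Each example is assigned to the centroid of one \emph{facet}, obtained by leaving out the vertex that is least in favor of the prediction. This point gives the example the same label as the centroid of the simplex. Moreover, its margin on the example is, up to a factor of the dimension, the largest in the whole simplex. If the prediction has too much error overall, then it has too much error on the examples assigned to some facet. We apply~\eqref{eq:known} to those examples alone.

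Here are the formal definitions. We write $m$ for the dimension, since the learner will work with $m=2d+2$ coordinates.

\begin{definition}[Cells and Cuts] \label{def:cells}
Let $m\ge2$, and let $W$ be an invertible matrix with columns $w_1,\dots,w_m\in\R^m$. Put
\[
h_W(x)=\sgn\Big(\sum_{k}w_k\cdot x\Big),\qquad v_j=\sum_{k\neq j}w_k .
\]
The \emph{cell} $C_j$ consists of the points $x\neq0$ for which $j$ is the smallest index minimizing $h_W(x)\,(w_j\cdot x)$. Given $\eta$ and a labeled sample $S$, define
\[
\ell_j(x,y)=\one\{x\in C_j\}\big(\one\{h_W(x)\neq y\}-\eta\big),
\qquad
g_j=\frac1{|S|}\sum_{(x,y)\in S:\;x\in C_j}\ell_j(x,y)\,\frac{x}{v_j\cdot x}.
\]
\end{definition}

The denominators are nonzero by Lemma~\ref{lem:margin} below. Call a vector $u$ \emph{consistent} if $f(x)\,(u\cdot x)\ge0$ for every example $x$ in $S$. This notion refers to the noiseless labels and is used only in the analysis. Our main technical statement is that a single sample gives nearly valid cuts for all simplices at once.

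\begin{theorem}[Simplex Cuts from One Sample] \label{thm:cuts}
Let $\D$ be an $\eta$-Massart distribution on $(\Z^m\setminus\{0\})\times\{\pm1\}$, $\eta\le1/2$, whose target $f$ is a homogeneous halfspace. Let $\gamma,\delta\in(0,1)$, and let $S$ consist of $n\gtrsim(m^2\log m+\log(1/\delta))/\gamma^2$ independent samples from $\D$. With probability at least $1-\delta$, the following hold for every invertible $W$:
\begin{enumerate}
\item \label{it:err} $\err_{\D}(h_W)\le\err_S(h_W)+2\gamma$.
\item \label{it:cut} $g_j\cdot u\le8m\gamma$ for every $j$ and every consistent $u$ in the convex hull of $w_1,\dots,w_m$.
\end{enumerate}
\end{theorem}

The learner uses these cuts to shrink the simplex. The bit complexity affects the number of rounds, but all rounds use the same sample.

\paragraph{Relation to Earlier Techniques}
Cutting planes for noisy halfspaces go back to Cohen~\cite{Coh97}. The closest earlier algorithm is the extension of her method to Massart noise in~\cite{CKMY20}. Our update is a variant of the simplices method of Yamnitsky and Levin~\cite{YL82}, whose rounded and shallow-cut versions were studied by Bartels~\cite{Bar95}. We prove the version we need. Testing several points around the center is familiar from the shallow-cut ellipsoid method~\cite{GLS88}, and estimating a cut in a norm defined by the current body appears in~\cite{FGV17}. The integration over thresholds in Section~\ref{sec:cuts} is the device used in~\cite[Proposition~2.4]{DKT21}. What we add is the assignment of examples to facets, which bounds the weights without assuming a margin or preprocessing the data to create one.

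\subsection{Preliminaries} \label{ssec:prelims}

The symbols $\Pr_S$, $\E_S$ and $\err_S$ refer to the uniform distribution on the multiset $S$. We write $\conv(W)$ for the convex hull of the columns of $W$, and $e_1,\dots,e_m$ for the columns of the identity matrix $I$. Inequalities between vectors are coordinatewise. The notation $A\gtrsim B$ means that $A/B$ exceeds a suitable absolute constant. We use two textbook facts (see, e.g.,~\cite[Chapters~2--4]{DL01}).

\begin{fact}[VC Bounds] \label{fact:vc}
Let $\mathcal F$ be a family of sets of VC dimension $V$.
\begin{enumerate}[label=(\alph*)]
\item $\mathcal F$ induces at most $(N+1)^V$ subsets of any $N$ points.
\item If $S$ consists of $n\gtrsim(V+\log(1/\delta))/\gamma^2$ independent samples from a distribution $\D$, then with probability at least $1-\delta$ we have $|\Pr_S[F]-\Pr_{\D}[F]|\le\gamma$ for all $F\in\mathcal F$.
\end{enumerate}
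\end{fact}

\section{Simplex Cuts: Proof of Theorem~\ref{thm:cuts}} \label{sec:cuts}

The following lemma takes the place of the Forster transform.

\begin{lemma} \label{lem:margin}
If $x\in C_j$, then $h_W(x)\,(v_j\cdot x)>0$, and $|u\cdot x|\le m\,|v_j\cdot x|$ for all $u\in\conv(W)$.
\end{lemma}

\begin{proof}
Let $z_k=h_W(x)\,(w_k\cdot x)$ and $M=\sum_{k\neq j}z_k=h_W(x)\,(v_j\cdot x)$. The numbers $z_k$ have a nonnegative sum, and $z_j$ is the smallest of them. Hence $z_j\le\frac1m\sum_kz_k\le\sum_kz_k$, that is, $M\ge0$. Also $z_k\ge z_j\ge-M$ for every $k$. For $k\neq j$, this gives
\[
z_j\le z_k=M-\sum_{i\neq j,k}z_i\le(m-1)M .
\]
Thus $|w_k\cdot x|\le mM$ for every $k$, and the bound extends to convex combinations. Finally, $M\neq0$, because $W$ is invertible and $x\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cuts}]
A \emph{test set} is a set of pairs $(x,y)$ specified by the value of $y$ and by at most $m+1$ inequalities of the form $a\cdot x>0$ or $a\cdot x\ge0$. Each of the two types of inequality defines a family of VC dimension $m$. By Fact~\ref{fact:vc}(a), test sets induce at most $2\,(2(N+1)^m)^{m+1}$ subsets of any $N$ points, so their VC dimension is $O(m^2\log m)$. By Fact~\ref{fact:vc}(b), with probability at least $1-\delta$,
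\begin{equation} \label{eq:uniform}
|\Pr_S[F]-\Pr_{\D}[F]|\le\gamma\qquad\text{for every test set }F.
\end{equation}
Assume~\eqref{eq:uniform}. Item~\ref{it:err} follows because $\{h_W(x)\neq y\}$ is a disjoint union of two test sets.

For Item~\ref{it:cut}, fix $W$, $j$ and a consistent $u\in\conv(W)$. Let $r(x)=(u\cdot x)/(v_j\cdot x)$ on $C_j$, and let $r(x)=0$ elsewhere. Then $g_j\cdot u=\E_S[\ell_j r]$, and $|r|\le m$ by Lemma~\ref{lem:margin}.

\paragraph{The True Expectation}
Consider $x\in C_j$ with $f(x)\,(u\cdot x)\ge0$, and recall that $v_j\cdot x$ has sign $h_W(x)$. If $r(x)>0$, then $h_W(x)=f(x)$, so $\E_{\D}[\ell_j\mid x]=\eta(x)-\eta\le0$. If $r(x)<0$, then $h_W(x)=-f(x)$, so $\E_{\D}[\ell_j\mid x]=1-\eta(x)-\eta\ge0$. Hence $\E_{\D}[\ell_j r\mid x]\le0$ for every such $x$.

The event $\{f(x)\,(u\cdot x)<0\}$ is a union of four test sets, one for each value of $(f(x),y)$. None of them meets $S$, so this event has probability at most $4\gamma$ under $\D$. Since $|\ell_j r|\le m$, we get
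\[
\E_{\D}[\ell_j r]\le4m\gamma .
\]

\paragraph{The Sampling Error}
Split $C_j\times\{\pm1\}$ into four pieces according to the value of $(h_W(x),y)$. Each piece $P$ is specified by a label and $m$ inequalities: one fixes $h_W(x)$, and the others compare $w_j\cdot x$ with each $w_k\cdot x$, $k\neq j$. The sign of $v_j\cdot x$ is constant on $P$. So within $P$, each of the conditions $r(x)>t$ and $r(x)<-t$ is one further homogeneous linear inequality, and it defines a test set. Under both $S$ and $\D$,
\[
\E[\one_P\, r]=\int_0^m\big(\Pr[P\cap\{r>t\}]-\Pr[P\cap\{r<-t\}]\big)\,dt .
\]
By~\eqref{eq:uniform}, the two values of $\E[\one_P\, r]$ differ by at most $2m\gamma$. Now $\ell_j$ equals $1-\eta$ on two of the pieces and $-\eta$ on the other two. Therefore
\[
g_j\cdot u=\E_S[\ell_j r]\le\E_{\D}[\ell_j r]+\big(2(1-\eta)+2\eta\big)\cdot2m\gamma\le8m\gamma .\qedhere
\]
\end{proof}

\section{Application: Learning Halfspaces with Massart Noise} \label{sec:massart}

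We first make the target homogeneous, with nonnegative weights. Let $m=2d+2$, and encode $x\in\Q^d$ as
\[
\tilde x=q\,(x,1,-x,-1)\in\Z^m\setminus\{0\},
\]
where $q>0$ is the least common denominator of the coordinates of $x$. The encoding is injective, so it preserves the Massart condition. Every function $\sgn(u\cdot\tilde x)$ is a halfspace in $x$. Conversely, $q\,(w\cdot x-\theta)=u\cdot\tilde x$, where $u\ge0$ lists the positive and negative parts of $(w,-\theta)$. Furthermore, on a finite sample $S$, lowering $\theta$ slightly changes no value of $f$ and leaves no example on the boundary.

From now on we drop the tilde. Thus $\D$ is as in Theorem~\ref{thm:cuts}, and
\begin{equation} \label{eq:strict}
\text{some $u\ge0$ satisfies $f(x)\,(u\cdot x)>0$ for every example $x$ in $S$.}
\end{equation}
Let $B$ be the least positive integer such that all coordinates of the encoded examples in $S$ have absolute value at most $2^B$. If the original examples have bit complexity $b$, then $B=O(db)$. Define
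\[
K=\{u\in\conv(I): u\text{ is consistent}\}.
\]
The algorithm keeps $K$ inside $\conv(W)$ while decreasing $|\det W|$. The first lemma describes one step, and the second limits the number of steps.

\begin{lemma} \label{lem:update}
Let $c\in[-1/2,1/2]^m$, fix an index $j$, and let $W'$ have columns $w_k'=(w_k+c_kw_j)/(1+c_k)$. Then $\det W'=\det W/\prod_{k\neq j}(1+c_k)$. Moreover, $\conv(W')$ contains every convex combination $u=\sum_k\alpha_kw_k$ with $c\cdot\alpha\le0$.
\end{lemma}

\begin{proof}
Since $w_j'=w_j$, the first claim follows by column operations. For the second, write
\[
u=\sum_k(1+c_k)\alpha_k\,w_k'+(-c\cdot\alpha)\,w_j' .
\]
These coefficients are nonnegative and sum to $1$.
\end{proof}

\begin{lemma} \label{lem:volume}
If $K\subseteq\conv(W)$, then $|\det W|\ge(m2^B)^{-m^2}$.
\end{lemma}

\begin{proof}
The polyhedron $\{z\ge0: f(x)\,(z\cdot x)\ge2^B\text{ for all $x$ in $S$}\}$ is nonempty by~\eqref{eq:strict} and contains no line, so it has a vertex $z$. By Cramer's rule, each $z_k$ is at most $m!\,2^{Bm}$. As $m\ge4$, this gives $R:=1+\sum_kz_k\le(m2^B)^m$.

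The vectors $(z+e_k)/R$, $k=1,\dots,m$, lie in $K$, because $|e_k\cdot x|\le2^B$ on $S$. The matrix $U$ with these columns has determinant $R^{-m}(1+\sum_kz_k)\ge R^{-m}$. By assumption $U=WA$, where the columns of $A$ are probability vectors. Hadamard's inequality gives $|\det A|\le1$, so $|\det W|\ge R^{-m}$.
\end{proof}

We can now state and prove the detailed version of Theorem~\ref{thm:informal}.

\begin{theorem}[Main Learning Result] \label{thm:main}
Let $\D$ be an $\eta$-Massart distribution on $\Q^d\times\{\pm1\}$, $\eta<1/2$, whose target is a halfspace, and let $\eps,\delta\in(0,1)$. There is a deterministic algorithm that takes
\[
n=O\big(d^6\,(d^2\log(2d)+\log(1/\delta))/\eps^2\big)
\]
independent samples from $\D$ and returns a halfspace $h$ such that $\err_{\D}(h)\le\eta+\eps$ with probability at least $1-\delta$. It always runs in time $\poly(d,b,1/\eps,\log(1/\delta))$, where $b$ is the largest bit complexity of an example in the sample.
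\end{theorem}

Replace $\eps$ by the power of two in $(\eps/4,\eps/2]$, and round $\eta$ up to a multiple of this number. It suffices to prove the theorem for the new parameters, which have $O(\log(1/\eps))$ bits and satisfy $\eta\le1/2$. Set
\[
\tau=\frac{\eps}{8m^2},\qquad
\gamma=\frac{\tau}{8m},\qquad
\lambda=\frac{\eps}{32m^4},\qquad
T=\frac{256\,m^7(B+m)}{\eps^2}.
\]

\begin{algorithm}[H]
\caption{Proper Learner for Massart Halfspaces}
\label{alg:main}
\begin{algorithmic}[1]
\State Draw and encode a sample $S$ of the size required by Theorem~\ref{thm:cuts}. Set $W\gets I$.
\For{$T$ rounds}
  \State \label{line:test} \textbf{if} $\err_S(h_W)\le\eta+\eps/2$ \textbf{then return} $h_W$.
  \State Choose $j$ maximizing $\E_S[\ell_j]$, and compute $g_j$ as in Definition~\ref{def:cells}.
  \State \label{line:round} For each $k$, let $a_k$ be $g_j\cdot w_k-\tau$, rounded down to a multiple of $\tau$.
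  \State \label{line:update} For each $k$, set $w_k\gets(w_k+\lambda a_kw_j)/(1+\lambda a_k)$.
\EndFor
\State \textbf{return} $h_W$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\gamma=\eps/(64m^3)$, the sample size of Algorithm~\ref{alg:main} is as claimed.

\paragraph{Progress}
Consider a round that starts with an invertible $W$ and does not return. The cells partition the examples, so $\sum_i\E_S[\ell_i]=\err_S(h_W)-\eta>\eps/2$. The chosen index therefore satisfies $g_j\cdot v_j=\E_S[\ell_j]>\eps/(2m)$, and
\[
\sum_{k\neq j}a_k\ge g_j\cdot v_j-2m\tau\ge\frac{\eps}{4m}.
\]
Lemma~\ref{lem:margin} gives $|g_j\cdot w_k|\le m$. Hence $|a_k|\le2m$, and Lemma~\ref{lem:update} applies with $c=\lambda a$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$,
\[
\sum_{k\neq j}\ln(1+\lambda a_k)\ge\frac{\lambda\eps}{4m}-4\lambda^2m^3=\frac{\eps^2}{256\,m^5}.
\]
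So $W$ remains invertible, and $\ln|\det W|$ drops by at least $\eps^2/(256m^5)$.

\paragraph{Correctness}
Assume the conclusions of Theorem~\ref{thm:cuts}, which hold with probability at least $1-\delta$. They hold for all $W$ simultaneously, so it does not matter that the iterates depend on $S$.

Initially $K\subseteq\conv(W)$. Suppose that this is true before an update, and write $u\in K$ as a convex combination $\sum_k\alpha_kw_k$. By Line~\ref{line:round} and Item~\ref{it:cut},
\[
a\cdot\alpha\le g_j\cdot u-\tau\le8m\gamma-\tau=0 .
\]
By Lemma~\ref{lem:update}, we still have $K\subseteq\conv(W)$ after the update.

After $T$ updates we would have $|\det W|\le e^{-m^2(B+m)}<(m2^B)^{-m^2}$, contradicting Lemma~\ref{lem:volume}. The algorithm therefore returns in Line~\ref{line:test}. By Item~\ref{it:err}, its output satisfies
\[
\err_{\D}(h_W)\le\eta+\eps/2+2\gamma\le\eta+\eps .
\]

\paragraph{Running Time}
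The number $L=1/(\lambda\tau)=256m^6/\eps^2$ is an integer, and $\lambda a_k=p_k/L$ for integers $p_k$ with $|p_k|\le L/2$. Line~\ref{line:update} thus reads $w_k\gets(Lw_k+p_kw_j)/(L+p_k)$. It multiplies a common denominator of the entries of $W$ by at most $(2L)^m$, and their largest absolute value by at most $3$. So the entries of $W$ have $O(Tm\log L)$ bits throughout. Each round computes $g_j$ afresh from $W$ and $S$, as a sum of at most $n$ rational vectors of polynomial bit length. Hence all $T$ rounds can be carried out exactly in time $\poly(n,d,b,1/\eps)$, for every sample $S$.
\end{proof}

Like the learner of~\cite{DKT21}, Algorithm~\ref{alg:main} is given $\eta$. If $\eta$ is unknown, run it on the same sample with each multiple of $\eps$ in $[0,1/2]$, and keep the output of least empirical error. One of these runs uses the rounded value of $\eta$, so Item~\ref{it:err} of Theorem~\ref{thm:cuts} gives the same guarantee.

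\begin{thebibliography}{DKMR22}

\bibitem[AKS20]{AKS20}
S.~Artstein-Avidan, H.~Kaplan, and M.~Sharir.
On radial isotropic position: Theory and algorithms.
arXiv:2005.04918, 2020.

\bibitem[Bar95]{Bar95}
S.~G. Bartels.
The complexity of Yamnitsky and Levin's simplices algorithm.
Technical Report 478-1995, TU Berlin, 1995.

\bibitem[CKMY20]{CKMY20}
S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau.
Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability.
In {\em NeurIPS}, 2020. arXiv:2006.04787.

\bibitem[CKST24]{CKST24}
G.~Chandrasekaran, V.~Kontonis, K.~Stavropoulos, and K.~Tian.
Learning noisy halfspaces with a margin: Massart is no harder than random.
In {\em NeurIPS}, 2024. arXiv:2501.09851.

\bibitem[Coh97]{Coh97}
E.~Cohen.
Learning noisy perceptrons by a perceptron in polynomial time.
In {\em FOCS}, 1997.

\bibitem[DGT19]{DGT19}
I.~Diakonikolas, T.~Gouleakis, and C.~Tzamos.
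Distribution-independent PAC learning of halfspaces with Massart noise.
In {\em NeurIPS}, 2019. arXiv:1906.10075.

\bibitem[DKMR22]{DKMR22}
I.~Diakonikolas, D.~M. Kane, P.~Manurangsi, and L.~Ren.
Cryptographic hardness of learning halfspaces with Massart noise.
arXiv:2207.14266, 2022.

\bibitem[DKT21]{DKT21}
I.~Diakonikolas, D.~M. Kane, and C.~Tzamos.
Forster decomposition and learning halfspaces with noise.
arXiv:2107.05582, 2021.

\bibitem[DKTZ24]{DKTZ24}
I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis.
Online learning of halfspaces with Massart noise.
arXiv:2405.12958, 2024.

\bibitem[DL01]{DL01}
L.~Devroye and G.~Lugosi.
{\em Combinatorial Methods in Density Estimation}.
Springer, 2001.

\bibitem[DR24]{DR24}
D.~Dadush and A.~Ramachandran.
Strongly polynomial frame scaling to high precision.
arXiv:2402.04799, 2024.

\bibitem[DTK23]{DTK23}
I.~Diakonikolas, C.~Tzamos, and D.~M. Kane.
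A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning.
In {\em STOC}, 2023. arXiv:2212.03008.

\bibitem[DZ24]{DZ24}
I.~Diakonikolas and N.~Zarifis.
A near-optimal algorithm for learning margin halfspaces with Massart noise.
In {\em NeurIPS}, 2024. arXiv:2501.09691.

\bibitem[FGV17]{FGV17}
V.~Feldman, C.~Guzm\'an, and S.~Vempala.
Statistical query algorithms for mean vector estimation and stochastic convex optimization.
In {\em SODA}, 2017. arXiv:1512.09170.

\bibitem[GLS88]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
{\em Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem[HKLM20]{HKLM20}
M.~Hopkins, D.~M. Kane, S.~Lovett, and G.~Mahajan.
Point location and active learning: Learning partitions almost optimally.
In {\em FOCS}, 2020.

\bibitem[JLT25]{JLT25}
A.~Jambulapati, J.~Li, and K.~Tian.
Radial isotropic position via an implicit Newton's method.
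arXiv:2504.05687, 2025.

\bibitem[MN06]{MN06}
P.~Massart and \'E.~N\'ed\'elec.
Risk bounds for statistical learning.
{\em Annals of Statistics}, 34(5), 2006.

\bibitem[NT22]{NT22}
R.~Nasser and S.~Tiegel.
Optimal SQ lower bounds for learning halfspaces with Massart noise.
arXiv:2201.09818, 2022.

\bibitem[YL82]{YL82}
B.~Yamnitsky and L.~A. Levin.
An old linear programming algorithm runs in polynomial time.
In {\em FOCS}, 1982.

\end{thebibliography}

\end{document}
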